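\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\MHA}{\mathrm{MHA}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\HDI}{\mathrm{HDI}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Mean Squared Error of Multi-Head Attention:\\[0.3em]
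Short Proofs, a Counterexample,\\
and a Corrected Head Diversity Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{fokoue2026} treats multi-head attention (MHA) as an ensemble of
Nadaraya-Watson estimators. The theory rests on a
\textbf{Bias-Variance-Covariance} decomposition of the mean squared
error (MSE), and on a \textbf{Head Diversity Theorem}, by which the MSE
falls as the key subspaces approach orthogonality.

The decomposition has a one-line proof, which is the classical argument
in matrix form. The Head Diversity Theorem cannot be proved as stated,
because it is \emph{false}. One elementary example refutes both its
inequality and its monotonicity claim, for every head dimension and any
number of tokens and heads greater than one.

For Gaussian tokens we give a short proof of a corrected inequality. If
each head takes its values from its own key subspace, the covariance
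part of the MSE equals an explicit term, up to an error linear in
$1-\HDI$, where HDI is the Head Diversity Index. For arbitrary values a
second explicit term appears and the error is of order $\sqrt{1-\HDI}$.
This order cannot be improved.
\end{abstract}

%% ==========================================================
\section{Introduction}
%% ==========================================================

\subsection{Background and Motivation}

A softmax attention head \citep{vaswani2017} is a kernel-weighted
average of its values, so a weighted mean of heads is an ensemble of
kernel estimators. \citet{fokoue2026}, called \emph{the source} below,
draws two main conclusions from this. Its Theorem~3.1, which it names as
its central result, splits the MSE into bias, variance and covariance.
Its Theorem~4.2 bounds the covariance part by the principal angles
between key subspaces and asserts that the MSE is monotone in the HDI.

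We set out to prove these results more simply and at full strength, and
we fall short in two ways. The first theorem is a classical identity.
We prove it in full, but our proof condenses the known one and contains
no new idea. The second theorem is false. Its proof depends on the claim
(Lemma~4.1 of the source) that heads with orthogonal keys are
uncorrelated. Heads with independent weights can still average the same
values, and are then correlated. Our replacements assume Gaussian tokens
and do not assert monotonicity.

\subsection{Summary of Contributions}

\begin{enumerate}
\item \textbf{The Decomposition (Theorem~\ref{thm:bvc}):} We read it off
  the second-moment matrix of the errors of the heads.
\item \textbf{The Counterexample (Theorem~\ref{thm:false}):} Heads with
  orthogonal keys can have covariance exactly $1/n$. Lowering the HDI
  can lower the MSE while every bias and variance stays fixed.
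\item \textbf{The Corrected Diversity Theorem
  (Theorem~\ref{thm:div}):} We obtain a two-sided finite-sample bound,
  linear in $1-\HDI$. The proof subtracts the sample mean from each head
  and observes that the remainder has no linear part. It needs no
  bandwidth expansion and no smoothness of the regression function.
\item \textbf{The Bound for Arbitrary Values
  (Theorem~\ref{thm:general}):} We remove the condition on the values
  at the price of a square root. The result is an equality when the keys
  are orthogonal.
\end{enumerate}

\subsection{Relation to Prior Work}

The kernel reading of attention appears in \citet{tsai2019}, and its
multi-head form also in \citet[Proposition~4]{smola2026}. The
decomposition is due to \citet{ueda1996}; see \citet{wood2023} for a
modern account. \citet{yao2026} point out that the source's cross-Gram
matrices measure principal angles only after orthonormalization. We
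impose this normalization, so our counterexample is a separate matter.
Its sign reversal is the antithetic-variates device of
\citet{hammersley1956}.

Our Gaussian tools are classical. Lemma~\ref{lem:hermite} is the
inequality of \citet{gebelein1941} with its Hermite-rank refinement;
compare \citet[Lemma~1]{arcones1994}. Splitting a
translation-equivariant statistic into the sample mean and a function of
the residuals is standard in location estimation \citep{pitman1939}.
\citet{chen2024} and \citet{he2025} use Stein's lemma
\citep{stein1981} to compute cross-head moments of softmax attention,
and the source proposes it in its second open problem.
Section~\ref{sec:general} follows that method. To our knowledge the
counterexample and the principal-angle bounds below are new. No proof
here uses a result of the source.

%% ==========================================================
\section{Setup: Attention Heads as Kernel Estimators}
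%% ==========================================================

\subsection{Notation and Assumptions}

Let $n,H\ge2$. Let $(x_i,y_i)_{i=1}^n$ be i.i.d.\ copies of
$(X,Y)\in\RR^p\times\RR$, and put $m(x)=\EE[Y\mid X=x]$. Head $h$ has
fixed matrices $W_Q^h,W_K^h\in\RR^{p\times d_k}$ and a fixed value
vector $v_h\in\RR^p$ (the source's $W_V^h$). At a query $x$ it returns
\begin{equation}\label{eq:head}
  \hat m_h(x)=\sum_{i=1}^n w_i^h\,\ip{v_h}{x_i},\qquad
  w_i^h=\frac{e^{\ip{a_h}{x_i}}}{\sum_j e^{\ip{a_h}{x_j}}},\qquad
  a_h=\frac{W_K^h(W_Q^h)^\top x}{\sqrt{d_k}}.
\end{equation}
Note that $a_h\in\Range(W_K^h)$. We write $|\cdot|$ for the Euclidean
norm, and give matrices the Frobenius inner product.

\begin{assumption}[Second moments]\label{ass:mom}
$\EE Y^2<\infty$, and $\EE\ip{v_h}{X}^2<\infty$ for every $h$.
\end{assumption}

The second condition follows from the first when the values are the
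responses, as they are in a Nadaraya-Watson estimator. Since
$\hat m_h(x)^2\le\sum_i\ip{v_h}{x_i}^2$, the quantities
\[
  B_h=\EE\hat m_h(x)-m(x),\qquad
  C_{hh'}=\Cov[\hat m_h(x),\hat m_{h'}(x)],\qquad V_h=C_{hh}
\]
are finite. Expectations are over the sample with the query fixed. A bar
denotes integration of the query against the law of $X$.

The source also asks that $m$ be $C^2$ and, for its Theorem~4.2,
Lipschitz. It further asks that each key $(W_K^h)^\top X$ have a $C^1$
density bounded away from zero. No probability density has such a lower
bound on all of $\RR^{d_k}$, so this must be read either on the support
or locally. Our counterexample covers both readings.

\subsection{The Head Diversity Index}

When discussing diversity we normalize $(W_K^h)^\top W_K^h=d_kI$. For
keys of full rank this is achieved by a substitution
$(W_K^h,W_Q^h)\mapsto(W_K^hT,W_Q^hT^{-\top})$, which leaves the head
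unchanged. The singular values of $G_{hh'}=(W_K^h)^\top W_K^{h'}/d_k$
are then the cosines of the principal angles between the key subspaces
\citep{bjorck1973}. Let $\rho_{hh'}$ be the largest of them, so that
$\rho_{hh'}\le\|G_{hh'}\|_F$.

\begin{definition}[Head Diversity Index, \citealt{fokoue2026}]
\begin{equation}\label{eq:hdi}
  \HDI=1-\frac1{H(H-1)}\sum_{h\ne h'}\|G_{hh'}\|_F^2 .
\end{equation}
\end{definition}

%% ==========================================================
\section{The Bias-Variance-Covariance Decomposition}
%% ==========================================================

Fix real weights $\alpha_h$ with sum $1$. Put
$\MHA(x)=\sum_h\alpha_h\hat m_h(x)$ and
$\MSE_H(x)=\EE(\MHA(x)-m(x))^2$.

\begin{theorem}[Decomposition of the MSE]\label{thm:bvc}
Under Assumption~\ref{ass:mom},
\[
  \MSE_H(x)=\Big(\sum_h\alpha_hB_h\Big)^2+\sum_h\alpha_h^2V_h
  +\sum_{h\ne h'}\alpha_h\alpha_{h'}C_{hh'} .
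\]
\end{theorem}

\begin{proof}
The vector $\varepsilon=(\hat m_h(x)-m(x))_h$ has mean $B=(B_h)$ and
covariance $C=(C_{hh'})$, so
\[
  \MSE_H(x)=\EE(\alpha^\top\varepsilon)^2
  =\alpha^\top(BB^\top+C)\,\alpha. \qedhere
\]
\end{proof}

\begin{remark}[Exact moments]
Here $B_h$ and $V_h$ are the exact bias and variance, as in the source's
proof. The source's statement also refers to bandwidth expansions of
them, and these cannot be kept. Its formula~(2.5) gives $V_h=O(n^{-2})$
for noiseless responses and fixed $d_k$. In the noiseless example of
Theorem~\ref{thm:false}, however, $V_h=\EE|w^h|^2\ge1/n$.
\end{remark}

From now on $\alpha_h=1/H$. Integrating over the query gives
\begin{equation}\label{eq:int}
  \overline{\MSE}_H=\bar B^2+\frac{\bar V}{H}+\Delta,\qquad
  \Delta\coloneqq\frac1{H^2}\sum_{h\ne h'}\bar C_{hh'},
\end{equation}
where $\bar B^2$ stands for the integral of $(H^{-1}\sum_hB_h)^2$ and
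$\bar V=H^{-1}\sum_h\bar V_h$.

%% ==========================================================
\section{A Counterexample to the Head Diversity Theorem}
%% ==========================================================

Theorem~4.2 of the source makes two claims. The first is that
\begin{equation}\label{eq:claim}
  \overline{\MSE}_H\le\bar B^2+\frac{\bar V}{H}+K\,(1-\HDI)
\end{equation}
for a certain finite coefficient $K$. The second is that
$\overline{\MSE}_H$ is non-increasing in the HDI.

Let $X=(Z,S^1,\dots,S^H)$ with $Z\in\RR$ and $S^h\in\RR^{d_k}$. Take all
coordinates i.i.d., either uniform on $[-\sqrt3,\sqrt3]$ or standard
normal. Define
\[
  Y=Z,\qquad \ip{v_h}{X}=Z,\qquad (W_K^h)^\top X=\sqrt{d_k}\,S^h,
\]
and give all heads the same nonzero query matrix $W_Q$. Then $m$ is
linear and $1$-Lipschitz, and the values are the responses. The key
density is constant on its support in the uniform case, and smooth and
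positive in the normal case. Thus the hypotheses of the source hold.

\begin{theorem}[Failure of the Bound and of Monotonicity]\label{thm:false}
In this model, for all $n,H\ge2$ and $d_k\ge1$:
\begin{enumerate}
\item[(i)] $\HDI=1$ and $C_{hh'}(x)=1/n$ for all $h\ne h'$. Hence
  $\Delta=(H-1)/(Hn)>0$, and \eqref{eq:claim} fails for every $K$.
\item[(ii)] Replacing $W_K^2$ by $-W_K^1$ changes no $B_h$ and no $V_h$,
  and strictly decreases both the HDI and $\overline{\MSE}_H$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both configurations $\hat m_h=\sum_iw_i^hZ_i$. The $Z_i$ are i.i.d.\
with mean $0$ and variance $1$, and are independent of the weights.
Therefore
\[
  B_h=-m(x),\qquad C_{hh'}=\EE\ip{w^h}{w^{h'}}\quad\text{for all }h,h'.
\]

(i) The key subspaces are orthogonal. The vectors $w^1,\dots,w^H$ are
independent, and $\EE w_i^h=1/n$ by exchangeability of the tokens. So
$C_{hh'}=1/n$ for $h\ne h'$.

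(ii) Now $G_{12}=-I$, so $\HDI<1$. Since $-S^1$ has the law of $S^2$,
the only entry of $C$ that can change is $C_{12}=C_{21}$. Put
$\ell_i=\ip{W_Q^\top x}{S_i^1}$. By the Cauchy-Schwarz inequality,
\[
  \ip{w^1}{w^2}
  =\frac{n}{\big(\sum_ie^{\ell_i}\big)\big(\sum_ie^{-\ell_i}\big)}
  \le\frac1n,
\]
with equality only if all $\ell_i$ coincide. That event has probability
zero when $W_Q^\top x\ne0$, hence for almost every $x$. So
$\bar C_{12}<1/n$, and \eqref{eq:int} finishes the proof.
\end{proof}

\begin{remark}[Independence of conventions]
All heads here have the same bias and the same variance. It therefore
does not matter whether $\bar B^2$ is formed from the ensemble bias or
from a single head, nor whether averages or maxima over heads are used.
For $d_k=1$ the keys also satisfy $\|W_K^h\|_F=1$, the normalization in
Section~5 of the source. Remark~\ref{rem:consistent} shows that
\eqref{eq:claim} fails for consistent heads too.
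\end{remark}

%% ==========================================================
\section{The Corrected Head Diversity Theorem}
%% ==========================================================

In this section and the next, $X\sim N(0,I_p)$. The response is
arbitrary, subject to $\EE Y^2<\infty$.

\subsection{Gaussian Correlation and Principal Angles}

\begin{lemma}[Gebelein's Inequality with Hermite Rank]\label{lem:hermite}
Let $\xi,\xi'$ be jointly Gaussian, each with law $N(0,I_N)$, and let
$\EE\,\xi\xi'^\top=\diag(r_1,\dots,r_N)$ with all $|r_j|\le\rho\le1$.
Let $f(\xi)$ and $g(\xi')$ be square integrable, with values in the same
Euclidean space. If the components of $f(\xi)$ are orthogonal to all
polynomials in $\xi$ of degree less than $k$, then
\[
  \big|\EE\ip{f(\xi)}{g(\xi')}\big|
  \le\rho^k\big(\EE|f(\xi)|^2\;\EE|g(\xi')|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Expand $f=\sum_\gamma f_\gamma P_\gamma$ and
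$g=\sum_\gamma g_\gamma P_\gamma$ in the orthonormal basis of Hermite
polynomials, indexed by multi-indices $\gamma$. Comparing coefficients in
\[
  \EE\big[e^{\ip{s}{\xi}-|s|^2/2}\,e^{\ip{t}{\xi'}-|t|^2/2}\big]
  =e^{\sum_jr_js_jt_j}
\]
gives $\EE P_\gamma(\xi)P_{\gamma'}(\xi')
=\mathbf 1_{\{\gamma=\gamma'\}}\prod_jr_j^{\gamma_j}$. Hence
\begin{equation}\label{eq:mehler}
  \EE\ip{f(\xi)}{g(\xi')}
  =\sum_\gamma\ip{f_\gamma}{g_\gamma}\prod_jr_j^{\gamma_j}.
\end{equation}
Only terms with $\sum_j\gamma_j\ge k$ occur, and the Cauchy-Schwarz
inequality gives the bound.
\end{proof}

Let $\mu_n=n^{-1}\sum_ix_i$. Since the attention weights sum to $1$,
\[
  \hat m_h=\ip{v_h}{\mu_n}+R_h,\qquad
  R_h\coloneqq\sum_iw_i^h\ip{v_h}{x_i-\mu_n}.
\]
A common translation of the tokens $x_i$ leaves the weights unchanged.
So each $R_h$ is a function of the residuals $(x_i-\mu_n)_i$, which for
a Gaussian sample are independent of $\mu_n$. Thus, for all $h,h'$,
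\begin{equation}\label{eq:split}
  C_{hh'}=\frac{\ip{v_h}{v_{h'}}}{n}+\Cov[R_h,R_{h'}].
\end{equation}
In particular $\Var R_h\le V_h$.

\begin{lemma}[Quadratic Covariance Bound]\label{lem:cov}
If $v_h\in\Range(W_K^h)$ and $v_{h'}\in\Range(W_K^{h'})$, then at every
query
\[
  \Big|C_{hh'}-\frac{\ip{v_h}{v_{h'}}}{n}\Big|
  \le\rho_{hh'}^2\sqrt{V_hV_{h'}} .
\]
\end{lemma}

\begin{proof}
As $R_h$ is symmetric in the tokens,
$\Cov[R_h,x_i]=\Cov[R_h,\mu_n]=0$ for each $i$. So $R_h-\EE R_h$ is
orthogonal to all polynomials in the sample of degree less than $2$.

The singular value decomposition of $G_{hh'}$ gives orthonormal bases
$U,U'\in\RR^{p\times d_k}$ of the two key subspaces such that
$U^\top U'$ is diagonal, with entries in $[0,\rho_{hh'}]$. Since
$a_h,v_h\in\Range(U)$, the remainder $R_h$ is a function of
$\xi=(U^\top x_i)_i$. Likewise $R_{h'}$ is a function of
$\xi'=(U'^\top x_i)_i$. Apply Lemma~\ref{lem:hermite} with $k=2$ to the
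centered remainders, and use \eqref{eq:split}.
\end{proof}

\subsection{The Diversity Bound}

Put
\[
  \Gamma=\frac1{H^2}\sum_{h\ne h'}\ip{v_h}{v_{h'}},\qquad
  V^*=\max_h\bar V_h .
\]

\begin{theorem}[Corrected Head Diversity Theorem]\label{thm:div}
If $X\sim N(0,I_p)$ and $v_h\in\Range(W_K^h)$ for every $h$, then
\[
  \Big|\overline{\MSE}_H-\bar B^2-\frac{\bar V}{H}-\frac{\Gamma}{n}\Big|
  \le\frac{H-1}{H}\,V^*\,(1-\HDI).
\]
In particular \eqref{eq:claim} holds with $K=(H-1)V^*/H$ if also
$\Gamma\le0$, for instance if the value vectors are pairwise orthogonal.
\end{theorem}

\begin{proof}
Integrating Lemma~\ref{lem:cov} and applying the Cauchy-Schwarz
inequality gives
$|\bar C_{hh'}-\ip{v_h}{v_{h'}}/n|\le\|G_{hh'}\|_F^2\,V^*$.
Sum over $h\ne h'$, and use \eqref{eq:hdi} and \eqref{eq:int}.
\end{proof}

\begin{remark}[The extra term is needed]
Take $H=2$, $d_k=1$ and a common query matrix. Let $v_h=W_K^h$ be unit
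vectors with inner product $r>0$. Then $1-\HDI=r^2$, and $V^*$ does not
depend on $r$. The theorem gives $\Delta\ge r/(2n)-r^2V^*/2$, which
exceeds any fixed multiple of $1-\HDI$ for small $r$.
\end{remark}

%% ==========================================================
\section{Arbitrary Values: Beyond the Key Subspace}
\label{sec:general}
%% ==========================================================

\subsection{The Covariance of Two General Heads}

We now allow any value vectors, including a single one shared by all
heads. Let $L=\max_h|v_h|$. When the values are the responses, $L$ is
the Lipschitz constant of $m$. Define the following functions of the
query:
\begin{align*}
  \eta_h&=\EE|w^h|^2\in[1/n,1],\\
  \lambda_{hh'}&=\ip{v_h}{a_{h'}}\ip{v_{h'}}{a_h}
     (1-\eta_h)(1-\eta_{h'}),\\
  M_{hh'}&=L^2\big(1+(|a_h|+|a_{h'}|)^2\big)\sqrt{\eta_h\eta_{h'}}.
\end{align*}

\begin{lemma}[Linear Covariance Bound]\label{lem:general}
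If $X\sim N(0,I_p)$, then for all $h,h'$ and every query,
\[
  \Big|C_{hh'}-\frac{\ip{v_h}{v_{h'}}}{n}-\frac{\lambda_{hh'}}{n-1}\Big|
  \le\rho_{hh'}M_{hh'} .
\]
\end{lemma}

\begin{proof}
Drop the index $h$, and mark the quantities of head $h'$ with a prime.
Consider the following functions of the logits $\ell=(\ip{a}{x_i})_i$:
\[
  u=w-\tfrac1n\mathbf 1,\quad
  J=\frac{\partial w}{\partial\ell}=\diag(w)-ww^\top,\quad
  \phi=\tr J=1-|w|^2,\quad
  \psi=\nabla_\ell\,\phi=-2Jw .
\]

\emph{An exact formula.} View the sample as a standard Gaussian vector
$z\in\RR^{np}$. For a smooth vector field $F$, bounded along with each of
its derivatives, put $\delta F=\ip{F}{z}-\operatorname{div}F$.
Integration by parts gives $\EE[g\,\delta F]=\EE\ip{F}{\nabla g}$ for
smooth $g$ with $g$ and $\nabla g$ of polynomial growth. In particular
$\EE\,\delta F=0$. Using the rule twice, together with
$\partial_s\delta F'=F'_s+\delta(\partial_sF')$, gives
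\[
  \EE[\delta F\,\delta F']=\EE\ip{F}{F'}
  +\EE\sum_{s,t}\partial_tF_s\,\partial_sF'_t .
\]
Take $F_{ik}=u_i(v)_k$, where $i$ indexes tokens and $k$ coordinates.
Then $\partial_{jl}F_{ik}=J_{ij}(a)_l(v)_k$ and
$R=\ip{F}{z}=\delta F+\ip{v}{a}\phi$. The two rules yield
\begin{equation}\label{eq:stein}
\begin{split}
  \Cov[R,R']={}&\ip{v}{v'}\,\EE\ip{u}{u'}
   +\ip{v}{a'}\ip{v'}{a}\,\EE\ip{J}{J'}\\
  &+\ip{v}{a'}\ip{v'}{a'}\,\EE\ip{u}{\psi'}
   +\ip{v}{a}\ip{v'}{a}\,\EE\ip{\psi}{u'}\\
  &+\ip{v}{a}\ip{v'}{a'}\,\Cov[\phi,\phi'] .
\end{split}
\end{equation}

\emph{Second moments.} Each of $u$, $J$, $\psi$ and $\phi-\EE\phi$ has
mean squared norm at most $\eta$. Indeed, $|u|^2=|w|^2-1/n$. From
$0\preceq J\preceq\diag(w)$ we get $\|J\|_F\le|w|$. The symmetric matrix
$J$ has absolute row sums $2w_i(1-w_i)\le1/2$, so $|\psi|\le|w|$.
Finally, $\Var\phi\le\EE|w|^4\le\eta$.

\emph{Decoupling.} If $a,a'\ne0$, then $\ell/|a|$ and $\ell'/|a'|$ are
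standard Gaussian vectors with cross-covariance $rI$, where
$|r|=|\ip{a}{a'}|/(|a||a'|)\le\rho_{hh'}$. Apply
Lemma~\ref{lem:hermite} with $k=1$ to the centered functions. Each of
the five moments in \eqref{eq:stein} is then within
$\rho_{hh'}\sqrt{\eta\eta'}$ of its value for independent $\ell,\ell'$.
If $a$ or $a'$ is zero, the logits are already independent. The absolute
values of the five coefficients sum to at most
$L^2(1+(|a|+|a'|)^2)$, so the total error is at most
$\rho_{hh'}M_{hh'}$.

For independent logits only the term with $J$ survives, because
$\EE u=0$. The matrix $\EE J$ is invariant under permutations of the
tokens, has zero row sums, and has trace $1-\eta$. Hence
\begin{equation}\label{eq:EJ}
  \EE J=\frac{1-\eta}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n}\Big),
  \qquad
  \ip{\EE J}{\EE J'}=\frac{(1-\eta)(1-\eta')}{n-1}.
\end{equation}
The surviving term is $\lambda_{hh'}/(n-1)$, and \eqref{eq:split}
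completes the proof.
\end{proof}

\subsection{The General Diversity Bound}

Put $\Lambda=H^{-2}\sum_{h\ne h'}\bar\lambda_{hh'}$ and
$M^*=\max_{h\ne h'}\bar M_{hh'}$. Both are finite, since $\eta_h\le1$
and $a_h$ is linear in $x$.

\begin{theorem}[Head Diversity with Arbitrary Values]\label{thm:general}
If $X\sim N(0,I_p)$, then
\[
  \Big|\overline{\MSE}_H-\bar B^2-\frac{\bar V}{H}
  -\frac{\Gamma}{n}-\frac{\Lambda}{n-1}\Big|
  \le\frac{H-1}{H}\,M^*\sqrt{1-\HDI}.
\]
\end{theorem}

\begin{proof}
Integrate Lemma~\ref{lem:general} and substitute into \eqref{eq:int}. By
\eqref{eq:hdi} and the Cauchy-Schwarz inequality,
$\sum_{h\ne h'}\rho_{hh'}\le H(H-1)\sqrt{1-\HDI}$.
\end{proof}

\begin{remark}[Dependence on $n$]
The inequality of arithmetic and geometric means gives
$w_i^h\le n^{-1}e^{\ip{a_h}{x_i-\mu_n}}$, and so
$\eta_h\le e^{2|a_h|^2}/n$. Thus $M_{hh'}=O(1/n)$ at each query.
Lemma~\ref{lem:general} with $h=h'$ gives the same for $V_h$. If every
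map $x\mapsto a_h$ has operator norm less than $1/2$, these bounds are
integrable in $x$, and $M^*$ and $V^*$ are $O(1/n)$.
\end{remark}

\begin{remark}[The square root is sharp]
Take the Gaussian model of Theorem~\ref{thm:false} with $H=2$ and
$d_k=1$. Change the second key to $rS^1+\sqrt{1-r^2}\,S^2$, where
$0\le r\le1$. Then $1-\HDI=r^2$, $\Gamma=1/2$ and $\Lambda=0$. By
\eqref{eq:mehler},
\[
  C_{12}-1/n=\EE\ip{u}{u'}=\sum_{k\ge1}c_kr^k,
\]
with $c_k=c_k(x)\ge0$ independent of $r$. Integration by parts gives
$c_1=(W_Q^\top x)^2\|\EE J\|_F^2$. Since $\eta<1$, this is positive for
almost every $x$ by \eqref{eq:EJ}. Hence
$\Delta-\Gamma/n\ge\tfrac12\bar c_1\sqrt{1-\HDI}$ with $\bar c_1>0$.
\end{remark}

\begin{remark}[A counterexample with consistent heads]\label{rem:consistent}
Let $p=H=2$ and $d_k=1$. Let $W_K^1,W_K^2$ be the coordinate vectors,
let $v_h=W_Q^h=v=(1,1)^\top$, and let $Y=\ip{v}{X}$. By the law of large
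numbers, almost surely
\[
  \hat m_h(x)\longrightarrow
  \frac{\EE[\ip{v}{X}e^{\ip{a_h}{X}}]}{\EE\,e^{\ip{a_h}{X}}}
  =\ip{v}{a_h}=m(x).
\]
So both heads are consistent, and $\HDI=1$. Yet Lemma~\ref{lem:general}
gives
\[
  C_{12}=\frac2n+\frac{m(x)^2(1-\eta_1)(1-\eta_2)}{n-1}>0,
\]
and \eqref{eq:claim} fails again for every $n\ge2$.
\end{remark}

%% ==========================================================
\section{Discussion and Open Problems}
%% ==========================================================

\subsection{Summary}

The decomposition of the MSE needs only second moments. The Head
Diversity Theorem fails because the HDI ignores the values and the signs
of the keys. For Gaussian tokens, the HDI controls how far the
covariance term $\Delta$ lies from $\Gamma/n+\Lambda/(n-1)$, and the
latter need not vanish. The source's later theorems on optimal
projections, architectures and head weights are argued from the
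vanishing of the covariance at orthogonal keys. Those arguments would
need to be replaced, and we have not attempted this.

\subsection{Open Problems}

\begin{enumerate}
\item \textbf{Non-Gaussian tokens:} Lemma~\ref{lem:cov} uses normality
  both to separate the sample mean from the residuals and in the Hermite
  expansion. For which other laws does a bound quadratic in
  $\rho_{hh'}$ hold?
\item \textbf{Optimal projections:} Theorem~\ref{thm:false} shows that
  opposite keys can beat orthogonal keys with the same biases and
  variances. Which configurations minimize $\Delta$ when the bias and
  variance of each head are prescribed?
\end{enumerate}

\end{document}
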